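# Least Squares Kernel Learning in Multi-Agent Systems: Divergence on Two-Level Partitions under a Growing Norm Bound

Claude

*Autonomous unpublished manuscript*

## 1 The question

Bongini, Fornasier, Hansen and Maggioni [1] learn the kernel $a$ of the system

$$\dot x_i=\frac1N\sum_{j\ne i}a(|x_i-x_j|)\frac{x_j-x_i}{|x_j-x_i|},\qquad i=1,\dots,N,\tag{1}$$

from one exactly observed trajectory with i.i.d. initial positions. Their Theorem 2.1 minimizes a quadratic error under an a priori bound on a $W^{1,p}$ norm. Their Theorem 4.1 aims to dispense with such a bound for step functions. This note shows how far one can go in that direction.

1.) If arbitrary partitions are allowed, the bound cannot grow at all. Let $a$ be Lipschitz, and let the initial density be smooth, compactly supported and positive on a connected set. Suppose that no spline on a uniform grid reproduces the mean-field data exactly. Then for **every** sequence of bounds $B_N\to\infty$, however slow, there are two-level partitions with mesh tending to zero on which the $L_2(\rho)$ error is at least $\min(B_N,\sqrt N)^{1-o(1)}$. This holds in every dimension and for every spline degree.

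2.) For step functions and the consensus model $a(r)=r$ on the line, the exponent $1/2$ is optimal on these partitions. In this model the kernel is identifiable, and a fixed bound gives convergence. For an explicit density, the unconstrained error reaches $N^{1/2-\varepsilon}$ already on a dyadic partition with $O(\log^2N)$ cells, whose mesh ratio is bounded in terms of $\varepsilon$ and the time horizon.

We prove nothing about uniform partitions, or about estimators that are clipped after the minimization.

### 1.1 Mean-field limit

Fix $d\ge1$ and $T>0$. Put $F[b](\xi)=-b(|\xi|)\xi/|\xi|$ and $F[b](0)=0$. Throughout we assume:

- **(A1)** $a:\mathbb R_+\to\mathbb R$ is Lipschitz and $a(0)=0$. Equivalently, $F[a]$ is Lipschitz.
- **(A2)** The $x_i(0)$ are independent with law $\mu_0$, which has a density $f_0\in C_c^\infty(\mathbb R^d)$ such that $\{f_0>0\}$ is connected.

Let $\mu_t^N$ be the empirical measure of (1). Let $\mu_t=\mathcal T_t\#\mu_0$ be the mean-field solution, where $\mathcal T_t$ is the flow of $u_t=F[a]*\mu_t$. By Gronwall's lemma, all particle and mean-field trajectories starting in $\operatorname{supp}\mu_0$ stay in a fixed ball $\mathcal B$. We write $L$ for its diameter and $\|\cdot\|_\infty$ for the supremum on $[0,L]$.

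Let $\rho$ be the law of $|x-y|$ under $T^{-1}dt\,d\mu_t(x)\,d\mu_t(y)$, and put $D=\sup_{t\le T}\operatorname{diam}\operatorname{supp}\mu_t$. Constants $c,C$ never depend on $N$.

### 1.2 Learning $a$

Define the seminorms

$$\|b\|_N^2=\frac1T\int_0^T\!\!\int|F[b]*\mu_t^N|^2\,d\mu_t^N\,dt,\qquad \|b\|_E^2=\frac1T\int_0^T\!\!\int|F[b]*\mu_t|^2\,d\mu_t\,dt.\tag{2}$$

The error functionals of [1] are $E_N(v)=\|v-a\|_N^2$ and $E(v)=\|v-a\|_E^2$. The first can be computed from the observed positions and velocities. Jensen's inequality gives $\|b\|_E\le\|b\|_{L_2(\rho)}$.

Fix a degree $q\ge0$. For a finite set of knots $Z\subset(0,D)$, let $V(Z)$ be spanned by the polynomials of degree at most $q$ and the functions $(r-z)_+^q$, $z\in Z$. Here $(r-z)_+^0=1_{[z,\infty)}(r)$.

For $q\ge1$, let $\|\cdot\|_\star$ be the norm of $W^{1,p}(0,D)$, with $1\le p\le\infty$ fixed. For $q=0$, let $\|v\|_\star=|v(0)|+\operatorname{Var}v$. Given $B_N\in(0,\infty]$, the estimator is

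$$\widehat a\in\arg\min\{E_N(v):v\in V(Z),\ \|v\|_\star\le B_N\}.\tag{3}$$

Write $Z_H=H\mathbb N\cap(0,D)$. Our only further hypothesis will be

$$\min_{v\in V(Z_H)}E(v)>0.\tag{4}$$

Some such hypothesis is needed, since $a\in V(Z_H)$ could be fitted exactly. Condition (4) holds whenever $E$ identifies $a$ and $a$ is not such a spline on $[0,D]$.

### 1.3 Properties of $\mu_t$, $\rho$ and $E$

**Lemma 1.1.** *The measures $\mu_t$ have densities $f_t$ whose spatial derivatives of each order are bounded uniformly in $t\in[0,T]$. The measure $\rho$ has a continuous density, which is positive on $(0,D)$ and vanishes beyond $D$. For $d=1$ it is positive at $0$ as well.*

*Proof.* **Step 1:** Suppose first that $F[a]$ is smooth, and put $m_k(t)=\|\nabla^kf_t\|_{L_1}$. Then $\|\nabla^{j+1}u_t\|_{L_\infty}\le C\operatorname{Lip}(F[a])\,m_j$. Differentiating $\partial_tf+\nabla\cdot(uf)=0$ gives

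$$m_k'\le C_k\sum_{j=0}^km_jm_{k-j}.$$

Since $m_0=1$, this is linear in $m_k$. Induction and Gronwall's lemma bound each $m_k$ in terms of $f_0$, $T$ and $\operatorname{Lip}(F[a])$.

In general, mollify $F[a]$. The flows converge by Gronwall's lemma, and the bounds pass to the limit. Sobolev embedding gives the uniform bounds. Together with weak continuity in $t$, they make $f_t(x)$ jointly continuous.

**Step 2:** The density of $\rho$ is

$$\frac{r^{d-1}}T\int_0^T\!\!\int_{S^{d-1}}\!\int f_t(x)f_t(x+r\omega)\,dx\,d\omega\,dt.$$

The set $\{f_t>0\}=\mathcal T_t\{f_0>0\}$ is connected. It therefore realizes every distance smaller than its diameter, and the claims follow. □

In polar coordinates,

$$\Gamma_{t,x}(z):=F[(\cdot-z)_+^q]*\mu_t(x)=\int_z^\infty(r-z)^qr^{d-1}\int_{S^{d-1}}\omega f_t(x+r\omega)\,d\omega\,dr.$$

Lemma 1.1 thus gives, for every $n$,

$$G_n:=\sup\{|\Gamma_{t,x}^{(n)}(z)|:t\le T,\ x\in\mathcal B,\ z\ge0\}<\infty.\tag{5}$$

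The next lemma shows that (4) is a mild condition.

**Lemma 1.2.** *Let $\Omega=\{f_0>0\}$ be a ball. Suppose that on $[0,\operatorname{diam}\Omega]$ the kernel $a$ is not a spline of degree $q$ with finitely many dyadic rational knots. Then $f_0$ is a $C^\infty$ limit of densities with the same positivity set for which (4) holds for all $H=2^{-k}$.*

*Proof.* On $[0,\operatorname{diam}\Omega]$, take a basis $b_1,\dots,b_m$ of the span of $a$ and the splines with knots in $2^{-k}\mathbb N$. Let $P_k(f)$ be the Gram determinant of the fields $F[b_i]*f$ in $L_2(\Omega)$. If $P_k(f_0)\ne0$, then for every spline $v$ the integrand of $E(v)$ is not identically zero at $t=0$. By continuity in $t$, (4) holds.

For $y\in\Omega$ close to $\partial\Omega$, the fields $F[b_i](\cdot-y)$ are linearly independent on $\Omega$. Hence $P_k(g_k)\ne0$ for a narrow smooth bump $g_k\ge0$ at $y$. For any $f$, the function $\theta\mapsto P_k(f+\theta g_k)$ is a polynomial with leading coefficient $P_k(g_k)$.

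Choose $\theta_k$ independent and uniform on sufficiently short intervals $(0,\delta_k)$. Almost surely, all $P_k$ are nonzero at $f_0+\sum_k\theta_kg_k$. It remains to normalize the mass. □

## 2 The main result

**Theorem 2.1.** *Assume (A1), (A2), and (4) for some $H>0$. Let $B_N\to\infty$, with the value $\infty$ allowed, and put $\beta_N=\min(B_N,\sqrt N)$. There is $r_*\in(\max Z_H,D)$ with the following property.*

*For every $\varepsilon\in(0,1)$ and all large $N$, there are deterministic numbers $h=H2^{-k}\ge\beta_N^{-\varepsilon}$ and $s>0$ such that, for the knots*

$$Z^s=Z_H\cup\big(h\mathbb Z\cap[s,r_*]\big),\tag{6}$$

*with probability at least $1-N^{-3}$ every estimator (3) satisfies*

$$\|\widehat a-a\|_{L_2(\rho)}\ge\beta_N^{1-\varepsilon}.$$

*If (4) holds for a sequence $H\to0$, there are consequently deterministic partitions with mesh tending to zero and $\beta_N^{o(1)}$ cells on which, almost surely, the error is at least $\beta_N^{1-o(1)}$.*

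The proof removes the fine knots one at a time, from left to right. Each knot can be replaced by its right neighbours at negligible cost, provided the spline may become larger. Removing all of them has a definite cost. At some position, therefore, the fit can only be maintained by a very large spline.

Two lemmas prepare the argument. The first compares the seminorms (2) themselves rather than their squares, which is what allows splines of size nearly $\sqrt N$.

**Lemma 2.2.** *Let $Z$ be a deterministic knot set with $M$ cells, and put $\lambda=CMN^{-1/2}\log^2N$ with a suitable $C$. For large $N$, with probability at least $1-N^{-3}$,*

$$\big|\,\|v-\theta a\|_N-\|v-\theta a\|_E\big|\le\lambda(\|v\|_\infty+\theta)\qquad\text{for all }v\in V(Z),\ \theta\in\{0,1\}.\tag{7}$$

*The same holds for the seminorms $\|\cdot\|_N'$ and $\|\cdot\|_E'$ obtained by integrating only over $[T/2,T]$ in (2).*

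*Proof.* Put $\eta=N^{-1/2}\log N$. The paths $\bar x_i(t)=\mathcal T_t(x_i(0))$ are independent. Let $\bar\mu_t^N$ be their empirical measure. Each of the three steps excludes an event of probability at most $N^{-4}$.

**Step 1:** The function $F[a]*(\bar\mu_t^N-\mu_t)(x)$ is uniformly Lipschitz on $[0,T]\times\mathcal B$. At each point it is an average of bounded, centred, independent vectors. Hoeffding's inequality on a net of mesh $1/N$ bounds its supremum by $C\sqrt{\log N/N}$. Gronwall's lemma then yields

$$\max_{i,t}|x_i(t)-\bar x_i(t)|\le\eta.\tag{8}$$

**Step 2:** For $r\in[0,L]$ put $\Phi_r=F[1_{[r,\infty)}]$. If $|\xi-\xi'|+|r-r'|\le2\eta$, then

$$|\Phi_{r'}(\xi')-\Phi_r(\xi)|\le\Psi_r(\xi):=2\cdot1_{\{||\xi|-r|\le2\eta\}}+\min(2,4\eta/|\xi|).$$

Since $f_t$ is bounded, $\Psi_r*\mu_t\le C\eta\log N$ on $\mathcal B$. By Hoeffding's inequality,

$$|\Phi_r*(\bar\mu_t^N-\mu_t)(x)|+|\Psi_r*(\bar\mu_t^N-\mu_t)(x)|\le\eta$$

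at all points of a net of mesh $1/N$ in $(t,x,r)$.

Let $(t',x',r')$ be arbitrary, with nearest net point $(t,x,r)$. By (8), and since the paths $\mathcal T_t y$ have bounded speed,

$$\begin{aligned}|\Phi_{r'}*\mu^N_{t'}(x')-\Phi_r*\bar\mu_t^N(x)|&\le\Psi_r*\bar\mu_t^N(x),\\ |\Phi_{r'}*\mu_{t'}(x')-\Phi_r*\mu_t(x)|&\le\Psi_r*\mu_t(x).\end{aligned}$$

Thus $|\Phi_r*(\mu_t^N-\mu_t)(x)|\le C\eta\log N$ for all $(t,x,r)$.

Now write $b=v-\theta a$ as $b(0)+\int1_{[r,\infty)}\,db(r)$. Its variation on $[0,L]$ is at most $CM(\|v\|_\infty+\theta)$. Therefore

$$\sup_{t,x}|F[b]*(\mu_t^N-\mu_t)(x)|\le CM\eta\log N\,(\|v\|_\infty+\theta).\tag{9}$$

**Step 3:** The field $g_t=F[b]*\mu_t$ is $C\|b\|_\infty$-Lipschitz on $\mathcal B$. Put

$$Y_i=\frac1T\int_0^T|g_t(\bar x_i(t))|^2dt,\qquad \bar Y=\frac1N\sum_iY_i.$$

By (8) and (9), $\|b\|_N$ differs from $\bar Y^{1/2}$ by at most $CM\eta\log N(\|v\|_\infty+\theta)$.

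For fixed $b$ with $\|b\|_\infty\le1$, the $Y_i$ are independent, lie in $[0,1]$, and have mean $m=\|b\|_E^2$. By Bernstein's inequality, $|\bar Y-m|\le\sqrt{2mu/N}+u/N$ with probability at least $1-2e^{-u}$. Distinguishing the cases $m\ge u/N$ and $m<u/N$, we get $|\bar Y^{1/2}-m^{1/2}|\le3\sqrt{u/N}$.

The unit ball of $V(Z)+\mathbb Ra$ has a $1/N$-net with at most $(3N)^{M+q+1}$ points. Take $u=CM\log N$ and a union bound. Both $\bar Y^{1/2}$ and $\|b\|_E$ are seminorms dominated by $\|b\|_\infty$, so (7) follows. The proof for $[T/2,T]$ is identical. □

**Lemma 2.3.** *Let $n>q$ and $i\ge1$ be integers, let $z,h>0$, and put $z_j=z+(i+j)h$ for $0\le j<n$. There are coefficients $c_j$ such that*

$$\phi(r)=h^{-q}\Big((r-z)_+^q-\sum_jc_j(r-z_j)_+^q\Big)$$

*satisfies*

$$\|\phi\|_\infty\le2^n(n+i)^{i+q},\qquad\|\phi\|_E\le(n+i)^iG_nh^{n-q}.$$

*Proof.* Take the Lagrange weights that extrapolate from the points $z_j$ to $z$. They satisfy

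$$|c_j|=\prod_{l\ne j}\frac{i+l}{|j-l|}\le\binom{n-1}j\binom{n+i-1}i.$$

They reproduce polynomials of degree $q$, so $\phi$ vanishes outside $[z,z_{n-1}]$. This gives the first bound.

Next, $F[\phi]*\mu_t(x)=h^{-q}\big(\Gamma_{t,x}(z)-\sum_jc_j\Gamma_{t,x}(z_j)\big)$. Apply the remainder formula for polynomial interpolation to the component of $\Gamma_{t,x}$ along any unit vector. It bounds this expression by $\binom{n+i-1}nG_nh^{n-q}$. □

*Proof of Theorem 2.1.* Put $e=\min_{v\in V(Z_H)}\|v-a\|_E>0$.

**Step 1: The two ends of the sweep.** Let $S_r$ be the set of $(t,x)$ such that $|x-y|<r$ for all $y\in\operatorname{supp}\mu_t$. If $f_t(x)>0$, then $x$ is interior to the support, so its distance to the farthest point of the support is less than $D$. Hence, as $r\uparrow D$, the sets $S_r$ increase to a set of full $dt\,d\mu_t$ measure.

The fields $F[b]*\mu_t$ with $b\in V(Z_H)+\mathbb Ra$ form a finite-dimensional space. So for some $r_2<D$, restriction to $S_{r_2}$ retains at least half the norm of each of them. On $S_{r_2}$ the field depends only on the values of $b$ on $[0,r_2)$. Therefore

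$$\|v-a\|_E\ge e/2\quad\text{if }v\text{ agrees on }[0,r_2)\text{ with an element of }V(Z_H).\tag{10}$$

Splines on dyadic refinements of $H\mathbb Z$ with compact support in $(0,D)$ are dense in $L_2(\rho)$. Fix one of them, $v_0$, with $\|v_0-a\|_E\le e/4$.

Choose dyadic multiples $0<r_1<r_2<r_*<D$ of $H$, increasing $r_2$ if necessary, such that $\operatorname{supp}v_0\subset[r_1,r_*]$ and $r_*>\max Z_H$. For $s\in h\mathbb Z\cap[r_1,r_2]$ define

$$e(s,K)=\min\{\|v-a\|_E:v\in V(Z^s),\ \|v\|_\infty\le K\}.$$

For small $h$ and large $K$ we then have

$$e(r_1,K)\le e/4,\qquad e(r_2,K)\ge e/2.\tag{11}$$

**Step 2: The sweep.** Fix an integer $n>q+1+5/\varepsilon$. Choose $h=H2^{-k}$ and $K$ by

$$\beta_N^{-\varepsilon/5}\le h<2\beta_N^{-\varepsilon/5},\qquad K=\beta_N^{1-\varepsilon/2}.$$

With $\lambda$ from Lemma 2.2 and $M\le C/h$, this gives

$$Kh^{n-q}=o(h),\qquad\lambda K=o(h),\qquad K/h=o(\beta_N).\tag{12}$$

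For the second relation, note that $\lambda K/h\le C\beta_N^{1-\varepsilon/10}N^{-1/2}\log^2N\to0$.

Let $v\in V(Z^s)$ with $\|v\|_\infty\le K$ and $s<r_2$. If $s\in Z_H$, then $v\in V(Z^{s+h})$. Otherwise let $\omega$ be the coefficient of $(r-s)_+^q$ in $v$. All cells have length at least $h$, so $|\omega|h^q\le CK$.

Take $\phi$ from Lemma 2.3 with $z=s$ and $i=1$. For large $N$ its knots lie below $r_*$, so $v-\omega h^q\phi\in V(Z^{s+h})$. In both cases, with a constant $C_1\ge1$,

$$e(s+h,C_1K)\le e(s,K)+C_1Kh^{n-q}.\tag{13}$$

By (11), one of the at most $D/h$ steps satisfies $e(s,K)-e(s-h,K)\ge eh/(4D)$. For this deterministic $s$, (12) and (13) give

$$e(s,K)-e(s,C_1K)\ge\frac{eh}{8D}.\tag{14}$$

**Step 3: The estimator is large.** Let $w$ attain $e(s,C_1K)$. By Markov's inequality for polynomials, or by counting jumps if $q=0$, we have $\|w\|_\star\le CK/h\le B_N$. So $w$ is admissible in (3).

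Work on the event (7) for $Z^s$. By (12) and (14), every $v\in V(Z^s)$ with $\|v\|_\infty\le K$ satisfies

$$\|v-a\|_N\ge e(s,K)-\lambda(K+1)>e(s,C_1K)+\lambda(C_1K+1)\ge\|w-a\|_N.$$

Hence every minimizer has $\|\widehat a\|_\infty>K$.

On $[r_1,r_*]$ the density of $\rho$ is bounded below. Every cell not contained in $[r_1,r_*]$ contains one of finitely many fixed subintervals of $(0,D)$. Equivalence of norms on polynomials therefore gives $\|v\|_{L_2(\rho)}\ge c\sqrt h\,\|v\|_\infty$ on $V(Z^s)$. Thus, for large $N$,

$$\|\widehat a-a\|_{L_2(\rho)}\ge c\beta_N^{1-3\varepsilon/5}-C\ge\beta_N^{1-\varepsilon}.$$

For the last assertion, let $H$ and $\varepsilon$ tend to zero sufficiently slowly with $N$, and use the Borel–Cantelli lemma. □

**Remark 1.** More trajectories do not help. Replace $E_N$ by its average over any number of independent trajectories. By Markov's inequality, with probability at least $1-N^{-2}$ the fraction of them violating (7) is at most $1/N$. Both seminorms are bounded by $\|\cdot\|_\infty$, so the averaged seminorm satisfies (7) with $\lambda+CN^{-1/2}$ in place of $\lambda$. The lower bound therefore holds on the same partitions, with probability at least $1-N^{-2}$. It also holds for the functional $\mathbb E E_N$.

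## 3 Seidman, DeVore et al.

i) *Regression.* In ordinary regression, the least squares step function consists of cell averages. Binev, Cohen, Dahmen, DeVore and Temlyakov [3] prove concentration for it on every fixed partition. Theorem 4.1 of [1] asserts the analogous bound

$$4M\exp\big(-3N^2\eta^2/(256M\|a\|_\infty^2)\big)$$

for the probability that the minimizer of $E_N$ is more than $\eta$ away from the $L_2(\rho)$ projection of $a$. By Theorem 2.1 with $q=0$ and $B_N=\infty$, this is false. The argument in [1] concerns empirical cell averages of $a$, and the minimizer is not of that form.

ii) *Kernel learning.* The published paper [2] proves convergence under any sufficiently large fixed $W^{1,\infty}$ bound, assuming coercivity. Its Section 1.6 names unconstrained least squares as the next goal and anticipates that the spaces must be chosen with care. Lang and Lu [4] show that the mean-field problem is ill-posed. For fixed $N$ and many independent samples, convergence rates are known under a coercivity condition, which in basic cases holds with a constant of order $1/N$ [5, 6]. We know of no earlier divergence result for these estimators with exact data.

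iii) *Ill-posed equations.* Seidman [7] showed that least squares projection can diverge with exact data, and Spies and Temperini [8] showed that it can do so arbitrarily fast. Kindermann [9] surveys the subject. In these examples the operator or the subspaces are built for the purpose in an abstract Hilbert space. Here the spaces are splines and the kernel is prescribed. Moreover, the kernel itself determines the operator, so it cannot be supplied by the uniform boundedness principle. Finally, the number of particles caps the divergence (Theorem 4.3).

iv) *Borrowed ideas.* The coupling (8) is the standard one from propagation of chaos. Lemma 2.3 uses extrapolation from equispaced nodes, as in the Runge phenomenon; compare [10]. Infinite convolutions of box functions are a classical source of smooth bumps. The commutation of convolutions in Lemma 4.1 is familiar from local two-radius theorems [11]. The distance argument in Theorem 4.3 is used for random matrices in [12].

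## 4 Analysis of the consensus model

Now let $d=1$, $q=0$ and $a(r)=r$. After a translation, $\{f_0>0\}=(-\ell,\ell)$ and $D=2\ell$. All distances contract by the factor $e^{-t}$. Writing $f=f_0$, and $\tilde b$ for the odd extension of $b$, we have

$$\|b\|_E^2=\frac1T\int_0^T\!\!\int g_t(x)^2f(x)\,dx\,dt,\qquad g_t(x)=\int\tilde b\big(e^{-t}(x-y)\big)f(y)\,dy.\tag{15}$$

**Lemma 4.1 (Identifiability).** *If $b$ is bounded and measurable on $[0,D]$ and $\|b\|_E=0$, then $b=0$ almost everywhere. In particular, (4) holds for every $H$.*

*Proof.* Extend $b$ by zero. The smooth function $u(z,\theta)=\int\tilde b(z-\theta y)f(y)\,dy$ vanishes for $|z|\le\theta\ell$ and $e^{-T}\le\theta\le1$. Its derivatives are

$$\partial_\theta^ku=(-\partial_z)^k\int\tilde b(z-\theta y)y^kf(y)\,dy.$$

Taking $\theta=1$, we see that $P_k=\tilde b*(y^kf)$ is a polynomial on $[-\ell,\ell]$, and that $P_0=0$ there. Convolutions commute, so for every $j$

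$$(P_k^{(j)}*f)(0)=\big(P_0^{(j)}*(y^kf)\big)(0)=0.$$

Both sides involve only values on $[-\ell,\ell]$. If $P_k$ were a nonzero polynomial there, taking $j$ to be its degree would contradict $\int f=1$. Hence, for $|z|\le\ell$, all moments of $\tilde b(z-\cdot)f$ vanish. It follows that $\tilde b=0$ almost everywhere on $(-2\ell,2\ell)$. □

**Remark 2.** With a fixed bound $B_N=B\ge D$, the estimator converges almost surely on any deterministic partitions with mesh tending to zero and at most $N^{1/4}$ cells. Indeed, the step function taking the midpoint value on each cell is admissible, so (7) gives $\|\widehat a-a\|_E\to0$. Helly's theorem and Lemma 4.1 then give convergence in $L_2(\rho)$.

The partitions (6) have unbounded mesh ratio. The next result shows that this is not the cause of the divergence.

**Theorem 4.2 (Bounded mesh ratio).** *Let $\mu_0$ be the law of $\zeta+\sum_{j\ge1}U_j/j^2$. Here the $U_j$ are uniform on $[-1,1]$, $P(\zeta=1)=2/3$, $P(\zeta=-1)=1/3$, and all variables are independent.*

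*For each $\varepsilon\in(0,1/2)$ there are a power of two $R$, independent of $N$, and mesh sizes $h=D2^{-k}\asymp(\log N)^{-2}$ with the following property. For $s\in Rh\mathbb Z\cap[0,D)$, let $\Lambda_s$ be the dyadic partition with cells of length $Rh$ on $[0,s]$ and of length $h$ on $[s,D]$.*

*For large $N$, with probability at least $1-2N^{-3}$ there is an $s$ such that every unconstrained minimizer of $E_N$ over the step functions on $\Lambda_s$ satisfies*

$$\|\widehat a-a\|_{L_2(\rho)}\ge N^{1/2-\varepsilon}.$$

*In particular, for some deterministic $s$ this event has probability at least $c(\log N)^{-2}$.*

*Proof.* Let $\kappa$ be the density of $\sum_jU_j/j^2$. It is even and log-concave, with support $[-\pi^2/6,\pi^2/6]$. We have $f=\frac23\kappa(\cdot-1)+\frac13\kappa(\cdot+1)$.

Differentiating each of the first $n$ box factors once gives $\|f^{(n)}\|_{L_1}\le(n!)^2$. Thus (A2) holds. Moreover, $f(-x)\le2f(x)$, and for $n\ge1$

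$$G_n\le\sup_t\|f_t^{(n)}\|_{L_1}\le(e^Tn^2)^n.\tag{16}$$

**Step 1: A lower bound on coarse grids.** We claim that, for small $H$ and every step function $v$ with knots in $H\mathbb Z$,

$$\|v-a\|_E'\ge\exp(-C_0/\sqrt H).\tag{17}$$

No bound on $v$ is required.

Fix $t$, and put $\theta=e^{-t}$ and $\xi=2\pi\theta/H$. For $b=v-a$, the function in (15) satisfies

$$g_t'(x)=\sum_z\omega_zf(x-z)-\theta,$$

where $z$ runs over finitely many points of $(2\pi/\xi)\mathbb Z$. Test this against $\chi(x)=f(-x)\sin(\xi x)$. The substitution $x\mapsto z-x$ changes the sign of

$$\int f(-x)f(x-z)\sin(\xi x)\,dx,$$

so this integral vanishes. Consequently

$$\Big|\int\chi'g_t\Big|=\theta\Big|\int\chi\Big|=\frac\theta3|\sin\xi|\prod_{j\ge1}\Big|\frac{\sin(\xi/j^2)}{\xi/j^2}\Big|.\tag{18}$$

From $f'^2\le2\|f''\|_{L_\infty}f$ and $f(-x)\le2f(x)$ we get $\int\chi'^2/f\le C\xi^2$. By Cauchy–Schwarz, $(\int g_t^2f)^{1/2}$ is at least $c/\xi$ times (18).

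As $t$ runs over $[T/2,T]$, the frequency $\xi$ runs over $[e^{-T/2}\xi_1,\xi_1]$, where $\xi_1=2\pi e^{-T/2}/H$. We average the logarithm of (18) over these times.

- If $j^2\le\xi_1$, the mean of $\log|\sin(\xi/j^2)|$ is at least $-C$. The same is true of $\log|\sin\xi|$. Also $\sum_{j^2\le\xi_1}\log(\xi_1/j^2)\le2\sqrt{\xi_1}$.
- If $j^2>\xi_1$, the logarithm of the $j$-th factor is at least $-\xi_1^2/j^4$. These terms sum to at least $-C\sqrt{\xi_1}$.

The mean logarithm is therefore at least $-C\sqrt{\xi_1}$, and Jensen's inequality gives (17).

**Step 2: Parameters.** Put $\delta=\varepsilon/4$ and $n=\lceil\delta\log N\rceil$. Choose $h=D2^{-k}$ and a power of two $R\ge2$ with

$$\tfrac12<e^{T+1/\delta}n^2h\le1,\qquad R\ge8C_0^2e^{T+1/\delta},$$

and put $H=Rh$. For large $N$ we then have

$$(e^Tn^2h)^n\le1/N,\qquad\exp(-C_0/\sqrt H)\ge e^{-n/2}\ge N^{-\delta}.\tag{19}$$

Work on the event where both versions of (7) hold for the knots $Z_h$. Here $\lambda\le CN^{-1/2}\log^4N$.

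Let $\phi$ be a function from Lemma 2.3 with knots in $Z_h$ and $1\le i<R$. Since $2^n\le2N^{0.7\delta}$, (16) and (19) give

$$\|\phi\|_N\le(n+R)^R\big(N^{-1}+2^n\lambda\big)\le N^{-1/2+\delta}.\tag{20}$$

**Step 3: The sweep.** Let $r_2$ be the first multiple of $H$ exceeding $e^{-T/2}D$. Let $m_s$ be the minimum of $\|v-a\|_N$ over the step functions on $\Lambda_s$. Suppose that for each $s\le r_2$ some minimizer $v_s$ is bounded on $[0,r_2)$ by $K=N^{1/2-3\delta}$.

For $s=0$, compare with the step function $v$ that takes the midpoint value on each cell. On $[-D,D]$, the function $\tilde v(x)-x$ is $h$-periodic with mean zero. Its $n$-th periodic primitive is bounded by $h^{n+1}$. Integrating by parts $n$ times and using (16) and (19), we get $\|v-a\|_E\le1/N$. Hence $m_0\le C\lambda$.

For $s<r_2$, the jumps of $v_s$ at $s+h,\dots,s+(R-1)h$ have size at most $2K$. Remove each of them using Lemma 2.3 with the nodes $s+H+jh$, $0\le j<n$. These nodes lie below $D$ because $nh\to0$. The result is a step function on $\Lambda_{s+H}$, so (20) gives

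$$m_{s+H}\le m_s+2RN^{-2\delta}.$$

There are $O(\log^2N)$ steps, and therefore $m_{r_2}=o(N^{-\delta})$.

On the other hand, all distances are smaller than $r_2$ for $t\ge T/2$. So the primed seminorms do not change if we extend $v_{r_2}$ from $[0,r_2)$ by its last value. The extension has knots in $H\mathbb Z$ and is bounded by $K$. By (7), (17) and (19),

$$m_{r_2}\ge\|v_{r_2}-a\|_N'\ge N^{-\delta}-\lambda(K+1)\ge\tfrac12N^{-\delta},$$

which is a contradiction.

Hence, for some $s$, every minimizer exceeds $K$ in modulus on a cell inside $[0,r_2]$. By Lemma 1.1 that cell has $\rho$-measure at least $ch$. The error is thus at least $c\sqrt h(K-D)\ge N^{1/2-4\delta}$. The final assertion follows because there are $O(\log^2N)$ values of $s$. □

We finish with the matching upper bound for the partitions of Theorem 2.1.

**Theorem 4.3 (The exponent 1/2 is optimal).** *In the consensus model, let $f_0$ satisfy (A2). Fix $r_*<D$ and $0<\varepsilon\le1/9$. Let $Z\subset(0,r_*]$ be deterministic, with the points of $Z\cup\{0\}$ at least $h=N^{-\varepsilon}$ apart. Then, with probability at least $1-CN^{-\varepsilon}$, every estimator (3) satisfies*

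$$\|\widehat a\|_\infty\le\min(B_N,CN^{1/2+6\varepsilon}).$$

*Proof.* We may assume that $N$ is large. Write $x_j=x_j(0)$, and let $0=z_0<z_1<\dots<z_{M-1}$ be the points of $Z\cup\{0\}$, so that $M\le C/h$. For $v=\sum_k\omega_k1_{[z_k,\infty)}$ we have

$$F[v]*\mu_t^N(x_i(t))=\sum_k\omega_kg_k(t),\qquad g_k(t)=\frac1N\sum_j\operatorname{sgn}(x_j-x_i)1_{\{|x_j-x_i|\ge e^tz_k\}}.$$

We regard the $g_k$ as elements of $L_2(0,\tau)$, where $\tau=h/(4D)$. This choice ensures $e^\tau z_k<z_k+h$.

Fix $\sigma>0$ with $4\sigma<D-r_*$ and $\mu_0((-\ell,-\ell+2\sigma])<1/8$. Condition on a value $x_i\in I=[-\ell+\sigma,-\ell+2\sigma]$.

**Step 1: Each $g_k$ is far from the span of the others.** Fix $k\ge1$. The window $W=x_i+[z_k,e^\tau z_k]$ has length at least $ch^2$ and lies in $[-\ell+\sigma,\ell-\sigma]$, where $f\ge c$. Except with exponentially small probability, the set $J$ of particles in $W$ has at least $cNh^2$ elements.

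Condition on $J$ and on all positions outside $W$. This determines every $g_l$ with $l\ne k$. The variables $t_j=\log((x_j-x_i)/z_k)$, $j\in J$, are then i.i.d. on $[0,\tau]$, with density at least $c/\tau$.

Choose a unit vector $\psi\in L_2(0,\tau)$ that is constant on each of $M$ equal subintervals and orthogonal to the $M-1$ functions $g_l$, $l\ne k$. With $\Psi(t)=\int_0^t\psi$,

$$\langle g_k,\psi\rangle=\text{const}+\frac1N\sum_{j\in J}\Psi(t_j).$$

We have $|\Psi|\le\sqrt\tau$. On one of the subintervals $|\psi|\ge\tau^{-1/2}$, so

$$\operatorname{Var}\Psi(t_j)\ge c\tau M^{-3}\ge ch^4.$$

The standard deviation of $\langle g_k,\psi\rangle$ is thus at least $cN^{-1/2}h^3$. The Berry–Esseen theorem gives

$$P\big(|\langle g_k,\psi\rangle|\le N^{-1/2}h^5\big)\le Ch^2+CN^{-1/2}h^{-5/2}\le Ch^2.$$

By a union bound, with probability at least $1-Ch$ every $g_k$ with $k\ge1$ has distance at least $N^{-1/2}h^5$ from the span of the others. Also, the constant function $g_0$ is at least $1/2$, except with exponentially small probability. Call $i$ *good* if both statements hold.

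**Step 2: Conclusion.** For good $i$ and $g=\sum_k\omega_kg_k$, we have

$$\max_{k\ge1}|\omega_k|\le\sqrt Nh^{-5}\|g\|,\qquad\frac{|\omega_0|}2\le\tau^{-1/2}\|g\|+\sum_{k\ge1}|\omega_k|,$$

where $\|g\|$ is the norm in $L_2(0,\tau)$. Hence $\|v\|_\infty\le C\sqrt Nh^{-6}\|g\|$.

The expected number of particles in $I$ that are not good is at most $CNh$. By Markov's inequality, with probability at least $1-Ch$ there are at least $cN$ good ones. On this event,

$$\|v\|_N\ge cN^{-1/2}h^6\|v\|_\infty\qquad\text{for all }v\in V(Z).$$

Since $0$ is admissible in (3), we have $\|\widehat a\|_N\le2\|a\|_N\le2D$. This gives $\|\widehat a\|_\infty\le CN^{1/2+6\varepsilon}$. The other bound follows from $\|\widehat a\|_\infty\le\|\widehat a\|_\star\le B_N$. □

## References

[1] M. Bongini, M. Fornasier, M. Hansen, M. Maggioni, *Interaction Kernel Learning in Multi-Agent Dynamical System*, manuscript.

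[2] M. Bongini, M. Fornasier, M. Hansen, M. Maggioni, *Inferring interaction rules from observations of evolutive systems I: The variational approach*, Math. Models Methods Appl. Sci. 27 (2017); arXiv:1602.00342.

[3] P. Binev, A. Cohen, W. Dahmen, R. DeVore, V. Temlyakov, *Universal algorithms for learning theory. Part I: Piecewise constant functions*, J. Mach. Learn. Res. 6 (2005).

[4] Q. Lang, F. Lu, *Identifiability of interaction kernels in mean-field equations of interacting particles*, arXiv:2106.05565.

[5] F. Lu, M. Zhong, S. Tang, M. Maggioni, *Nonparametric inference of interaction laws in systems of agents from trajectory data*, Proc. Natl. Acad. Sci. USA 116 (2019); arXiv:1812.06003.

[6] X. Wang, I. Seroussi, F. Lu, *Optimal minimax rate of learning nonlocal interaction kernels*, arXiv:2311.16852.

[7] T. I. Seidman, *Nonconvergence results for the application of least-squares estimation to ill-posed problems*, J. Optim. Theory Appl. 30 (1980).

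[8] R. D. Spies, K. G. Temperini, *Arbitrary divergence speed of the least-squares method in infinite-dimensional inverse ill-posed problems*, Inverse Problems 22 (2006).

[9] S. Kindermann, *Projection methods for ill-posed problems revisited*, arXiv:1507.03364.

[10] R. B. Platte, L. N. Trefethen, A. B. J. Kuijlaars, *Impossibility of fast stable approximation of analytic functions from equispaced samples*, SIAM Rev. 53 (2011).

[11] C. A. Berenstein, R. Gay, *A local version of the two-circles theorem*, Israel J. Math. 55 (1986).

[12] M. Rudelson, R. Vershynin, *The Littlewood–Offord problem and invertibility of random matrices*, Adv. Math. 218 (2008).
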